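# Shrink Past Zero: The Price of Positive Definiteness in Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the expected out-of-sample utility that an investor gives up by requiring a shrinkage covariance matrix to be positive definite. Returns are i.i.d. normal, the investor uses the sample mean, and the ratio of assets to observations, $N/T$, tends to $c$. Over markets whose eigenvalues are bounded away from zero and infinity, we compare the best nonnegative shrinkage function with the best unrestricted one. The worst-case share of utility retained jumps at $c=1$. For $c<1$, it lies between $\max\{1-c,1/114\}$ and $1/[1+(1-\sqrt{1-c})^2]$. For every $c>1$, it is zero: an indefinite linear estimator can earn an arbitrarily large utility while all positive definite nonlinear estimators earn arbitrarily little. In suitable markets with $T-1$ strong factors, the share vanishes as soon as $N-T\to\infty$, even if the positive eigenvalues are chosen with hindsight. A related gap appears with a single pervasive factor when $c$ is large, and one negative eigenvalue suffices to exploit it.

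*Keywords:* estimation risk, mean-variance portfolio, negative eigenvalues, nonlinear shrinkage.

*JEL Classification:* G11, C13.

## 1 Introduction

A mean-variance investor has to estimate a covariance matrix, and the usual remedy for the resulting noise is to keep the sample eigenvectors and replace the sample eigenvalues. The replacement may be linear (Ledoit and Wolf, 2004), nonlinear (Ledoit and Péché, 2011; Ledoit and Wolf, 2017), or fitted to a portfolio objective (Kozak et al., 2020; Kelly et al., 2023). These methods share one restriction: the new eigenvalues are not negative. It is seldom questioned, least of all when assets outnumber observations and positive definiteness is a main motive for shrinking.

Lassance, Vanderveken, and Vrins (2025), henceforth LVV, give a reason to question it. They choose shrinkage intensities to maximize an approximation to the expected out-of-sample utility (EU) of Kan and Zhou (2007), and some of their optimal eigenvalues are negative. They also find empirically that ruling these out costs almost nothing. Their main analysis requires $T\ge N+5$. This leaves two questions. Are the negative eigenvalues real, or a by-product of the approximation? If they are real, how much can positive definiteness cost?

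We answer the first question, and locate the threshold for the second, under normal returns with $N/T\to c$. Negative eigenvalues are strictly beneficial in some markets at every $c\neq1$. When $c<1$, however, positive shrinkage retains a share of the attainable EU that is bounded below by a universal constant, whatever the population spectrum and the mean returns, and however close $c$ is to one. When $c>1$, no such constant exists. There are markets in which a linear estimator with a *negative* weight on the sample covariance matrix has an arbitrarily large EU, while every positive shrinkage function has an arbitrarily small one.

Better tuning does not remove the gap. In markets with strong factors, we bound the performance of positive eigenvalues chosen after seeing both the sample and the true parameters. With $T-1$ factors, they may retain only a fraction of order $1/(N-T)$ of the squared Sharpe ratio of a fixed indefinite rule. With one priced factor and $c$ large, they can miss almost all the alpha, which a bona fide estimator with a negative leading eigenvalue exploits.

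The mechanism is hedging. Low-variance sample principal components (PCs) are uncorrelated with the leading ones in sample, but not out of sample. A portfolio that follows their sample means therefore acquires a predictable exposure to the leading PCs. Removing it can require holding those PCs against their sample means, which positive eigenvalues forbid.

Several earlier findings are related. Bongiorno and Challet (2023) document that eigenvalues optimal for the Frobenius norm need not be optimal for portfolios, and Donoho and Ghorbani (2018) derive positive shrinkers with worst-case Sharpe ratio guarantees in spiked models. Goldberg et al. (2022) identify the unintended factor exposure of minimum-variance portfolios in a one-factor model and correct it by changing the leading eigen*vector*. In regression, the best ridge penalty can be negative (Kobak et al., 2020; Tsigler and Bartlett, 2023), and our linear estimator is a portfolio counterpart of that phenomenon. There, the comparison is with positive ridge penalties, and each sample PC still receives a positive weight. We compare with all positive shrinkage functions. To our knowledge, neither the universal bound for $c<1$ nor its failure for every $c>1$ was known.

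Section 2 sets up the problem. Sections 3 and 4 treat $N<T$ and $N>T$. Section 5 allows data-driven shrinkage intensities, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Presentation of the problem

### 2.1 Shrinkage mean-variance portfolios

The investor observes $T$ i.i.d. excess return vectors from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^N$. Let $\hat\mu$ be the sample mean, $S$ the unbiased sample covariance matrix, and $n=T-1$. Given risk aversion $\gamma>0$, a portfolio $w$ has utility $U(w)=w'\mu-\frac\gamma2w'\Sigma w$.

We describe a shrinkage estimator by the function $f$ that maps each sample eigenvalue to an eigenvalue of the estimated *inverse* covariance matrix. The portfolio is
$$\hat w_f=\gamma^{-1}f(S)\hat\mu .$$
In the notation of LVV, $f(\hat\lambda_i)=(1-\delta_i)/\hat\lambda_i$. Positive definite estimators have $f>0$. We allow $f\ge0$, which also covers rules that discard PCs. Because $\hat\mu$ and $S$ are independent,
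$$2\gamma\,\mathbb E[U(\hat w_f)]=2\,\mathbb E[\mu'f(S)\mu]-\mathbb E\operatorname{tr}\big[f(S)\Sigma f(S)(\mu\mu'+\Sigma/T)\big].\tag{1}$$

### 2.2 The price of positive definiteness

A *market with ratio $c$* is a sequence of parameters $(\mu,\Sigma)$ with $N/T\to c\in(0,\infty)$ that satisfies three conditions.

- The eigenvalues $\lambda_i$ of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$.
- Their empirical distribution converges weakly to some $H$.
- With $v_i$ the eigenvectors of $\Sigma$, the measure $\sum_i(v_i'\mu)^2\delta_{\lambda_i}$ converges weakly to a finite nonzero measure $\nu$.

No relation between $\nu$ and $H$ is imposed, so isolated factors may carry a risk premium.

For $f\in C_0[0,\infty)$, the continuous functions vanishing at infinity, let $M(f)$ and $Q(f)$ be the limits of the two expectations on the right of (1). Define
$$V=\sup_f\{2M(f)-Q(f)\},\qquad V_+=\sup_{f\ge0}\{2M(f)-Q(f)\}.$$
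Both are oracle values, since $f$ may be tailored to the market. Optimizing the scale of $f$ shows that they are also the suprema of the squared Sharpe ratio $M(f)^2/Q(f)$. A gap between them is therefore not a matter of leverage. Our object of study is
$$P(c)=\inf\{V_+/V:\ \text{markets with ratio }c\}.$$

### 2.3 Limiting EU

Let $c\ne1$. For $\operatorname{Im}z>0$, let $u=u(z)$ be the solution with $\operatorname{Im}u>0$ of the Marčenko–Pastur equation
$$\frac zu=1-c\int\frac{\lambda}{\lambda-u}\,dH(\lambda),\tag{2}$$
and put $k(z)=u(z)/z$. We use three known facts.

**(F1)** (Silverstein, 1995; Silverstein and Choi, 1995.) The function $u$ extends continuously to the real line. With $r(x)=|u(x)|$, the measure $\rho(dx)=\operatorname{Im}u(x)\,dx/(\pi r(x)^2)$ is $c$ times the limiting spectral distribution of $S$ on $(0,\infty)$. Its support is a compact subset of $(0,\infty)$, and $u$ is real and analytic on the rest of the line. We have $u(x)<0$ for $x<0$. The number $\kappa_0=-u(0)$ is zero for $c<1$ and positive for $c>1$.

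**(F2)** (Silverstein and Choi, 1995.) If the function $z(u)$ defined by (2) has positive derivative at some $u_0<0$, then $z(u_0)\notin\operatorname{supp}\rho$ and $u(z(u_0))=u_0$.

**(F3)** (Rubio and Mestre, 2011.) For $z\notin[0,\infty)$ and nonrandom matrices $C$ of bounded trace norm, $\operatorname{tr}C[(S-zI)^{-1}-k(z)(\Sigma-u(z)I)^{-1}]\to0$ almost surely.

For each real $\lambda$, the function $1/(\lambda-u(z))$ preserves the upper half-plane and behaves like $-1/z$ at infinity. It therefore equals $\int(x-z)^{-1}d\alpha_\lambda(x)$ for a probability measure $\alpha_\lambda$, as in Clark (1972). Set
$$\alpha=\int\alpha_\lambda\,d\nu(\lambda),\qquad\beta=\int\lambda\,\alpha_\lambda\,d\nu(\lambda)+r^2\rho .$$
Let $\mathcal R$ be the real span of the ridge functions $1/(x+t)$, $t>0$. Let $L$ be the linear map on $\mathcal R$ that multiplies $1/(x+t)$ by $k(-t)$.

**Proposition 1** *In every market with ratio $c\neq1$, the limits $M(f)$ and $Q(f)$ exist and are continuous in the uniform norm. For $f\in\mathcal R$,*
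$$M(f)=\int Lf\,d\alpha,\qquad Q(f)=\int(Lf)^2\,d\beta .\tag{3}$$
*Consequently $V=\int g_\star\,d\alpha=\int g_\star^2\,d\beta$, where $g_\star=d\alpha/d\beta\ge0$.*

**Remark 1** Proposition 1 is only a tool. It rearranges (F3) and the leave-one-out identity behind generalized cross-validation (see Hastie et al., 2022). It shows where negative eigenvalues come from: $g_\star$ is nonnegative, but the solution of $Lf=g_\star$ need not be.

## 3 Fewer assets than observations

The next proposition bounds the price of positive definiteness in the regime studied by LVV.

**Proposition 2** *Let $0<c<1$.*

1. *In every market with ratio $c$, $V_+\ge(1-c)V$.*
2. *In every market with ratio $c$, $V_+\ge V/114$.*
3. *The constraint is costly in some markets:*
$$P(c)\le\frac1{1+(1-\sqrt{1-c})^2}<1 .$$

Part 3 confirms that negative eigenvalues can be optimal without the approximation of LVV. The markets that deliver the bound have two widely separated population eigenvalues, with a weak premium on the smaller one only. Part 1 limits the loss when $c$ is small, in line with the evidence of LVV. At their largest ratio, $c\approx0.38$, we obtain $0.62\le P(c)\le0.96$.

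Part 2 is the main positive result. As $c\uparrow1$, the sample covariance matrix becomes singular and Part 1 becomes empty. Nevertheless, $P(c)$ stays away from zero. The proof exhibits a nonnegative rule with two components. One is $xg_\star(x)/r(x)$, which treats each PC separately. The other is a positive mixture of ridge portfolios.

**Remark 2** We have not optimized the constant $1/114$, and we do not determine $P(c)$ exactly on $(0,1)$. We conjecture that Part 3 holds with equality, which would give $P(c)\to1/2$ as $c\uparrow1$.

## 4 More assets than observations

The guarantee disappears as soon as $c$ exceeds one.

**Proposition 3** *Let $c>1$ and $\varepsilon>0$. There is a market with ratio $c$ and two distinct population eigenvalues in which:*

1. *$2M(f)-Q(f)\ge1/\varepsilon$ for a function $f$ that coincides on the limiting sample spectrum with a positive multiple of $1/(z-x)$, for some $z>0$;*
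2. *$V_+\le\varepsilon$.*

*In particular, $P(c)=0$.*

The estimator in Part 1 is a multiple of $zI-S$. It is linear in $S$, positive on the null space of $S$, and negative on the leading PCs. No positive shrinkage function, however flexible, comes close to it. Together, Propositions 2 and 3 show that $P$ jumps at $c=1$.

**Remark 3** The market in the proof has about $T$ high-variance PCs and a large population Sharpe ratio. It is a worst case and is not calibrated to data. Section 5.2 shows the same mechanism with one factor.

## 5 Data-driven shrinkage intensities

In practice $f$ is fitted to the sample, and it may depend on $\hat\mu$. To cover every such choice, define
$$\mathrm{SR}^2(w)=\frac{\max\{w'\mu,0\}^2}{w'\Sigma w},\qquad\mathrm{SR}_+^2=\sup_{f\ge0}\mathrm{SR}^2\big(f(S)\hat\mu\big),$$
with $\mathrm{SR}^2(0)=0$. The supremum is taken sample by sample, over all nonnegative functions, with $(\mu,\Sigma)$ known. It thus covers positive linear and nonlinear shrinkage, PC selection, and nonnegative combinations of ridge portfolios, under any tuning method. Since $2\gamma U(w)\le\mathrm{SR}^2(w)$, it also bounds their utilities.

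We consider markets with $K$ strong factors. After a rotation of the assets, they take the form
$$\Sigma=\operatorname{diag}(\Lambda I_K,I_{N-K}),\qquad\mu=(\sqrt\Lambda\,a,\ \mu_1),\qquad\theta^2=|\mu_1|^2 .\tag{4}$$
Here $a\in\mathbb R^K$ collects the factor Sharpe ratios and $\mu_1$ the alphas. In this section $\Lambda$ grows with $N$.

### 5.1 Many factors

The next proposition shows that $N$ need only slightly exceed $T$.

**Proposition 4** *Let $T\to\infty$ and $m=N-n\to\infty$. In (4), take $K=n$, $a=0$, and $m\le\theta^2=o(m^2)$. Define $f_-(0)=1$ and $f_-(x)=-m/(nx)$ for $x>0$. If $\Lambda$ grows fast enough, then*
$$\mathrm{SR}^2_+=O_P\Big(\frac{\theta^4}{m^2n}\Big),\qquad\frac1{\mathrm{SR}^2(f_-(S)\hat\mu)}=O_P\Big(\frac n{\theta^2}\Big).$$

With $\theta^2=m$, positive eigenvalues retain a fraction $O_P(1/(N-T))$ of the squared Sharpe ratio of $f_-$. With $N/T\to c>1$ and $\theta^2=n^{5/4}$, their Sharpe ratio tends to zero in probability, while that of $f_-$ tends to infinity.

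### 5.2 One factor

Let $\hat\Sigma_-$ keep the sample eigenvectors, replace the largest sample eigenvalue $\hat\lambda_1$ by $\hat\lambda_1/(1-N/T)$, and replace the other $N-1$ eigenvalues by their average. This estimator is bona fide and has no tuning parameter. When $N>T$, it has exactly one negative eigenvalue.

**Proposition 5** *In (4), take $K=1$, fix $a>0$ and $\theta>0$, and let $\Lambda\to\infty$ and $N/T\to c>1$. Then*
$$\mathrm{SR}^2_+\le a^2+\frac{3\theta^2}c+\frac{2\theta^4}{a^2c^2}+o_P(1),$$
$$\mathrm{SR}^2(\hat\Sigma_-^{-1}\hat\mu)=\frac{(a^2+\theta^2)^2}{a^2+\theta^2+c(1+a^2)}+o_P(1).$$

Take $\theta^2=c^{3/4}$ and let $c$ grow. The first bound tends to $a^2$, the value of holding the factor alone. The second expression grows like $\sqrt c/(1+a^2)$.

The proof shows why. The position in the remaining PCs has a factor exposure of $ca$, whereas the investor wants $a$. The negative eigenvalue supplies the difference, $(1-c)a$.

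## 6 Conclusion

A matrix that is used only to form a portfolio need not be a covariance matrix. Under normal returns and in high dimensions, insisting that an eigenvalue shrinkage estimator be one costs at most a universal factor in EU when $N/T\to c<1$. When $c>1$, it can cost all of the EU. The exact worst-case share for $c<1$, the boundary case $c=1$, and the extension to elliptical returns remain open.

# Supplementary Material

Section A collects auxiliary results, and Section B proves the propositions. Lemma 2 uses Proposition 1, whose proof relies only on Section A.1.

## A Auxiliary results

### A.1 Identities

Put $\xi(x)=r(x)^2/x$. Taking imaginary parts of $z$ in (2) gives $c\int\lambda^2|\lambda-u|^{-2}dH=1-\operatorname{Im}z/\operatorname{Im}u\le1$. By (2) and the Cauchy–Schwarz inequality, $|z/u-1|\le\sqrt c$. Hence
$$c<1,\ x>0\quad\Longrightarrow\quad\operatorname{Re}u(x)>0\ \text{ and }\ 1-\sqrt c\le x/r(x)\le1+\sqrt c.\tag{5}$$
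At real points where $\operatorname{Im}u>0$, the imaginary parts of $z$ and $z/u$ give
$$c\int\frac{\lambda^2\,dH}{|\lambda-u|^2}=1,\qquad c\int\frac{\lambda\,dH}{|\lambda-u|^2}=\frac1\xi.\tag{6}$$

We have $|\lambda-u|^2\operatorname{Im}(\lambda-u)^{-1}=\operatorname{Im}u$ and $c\int\lambda^2(\lambda-u)^{-1}dH=u-z+c\int\lambda\,dH$. Stieltjes inversion and the continuity of $u$ then give two identities between measures:
$$|\lambda-u|^2\alpha_\lambda=r^2\rho,\qquad c\int\lambda^2\alpha_\lambda\,dH(\lambda)=r^2\rho.\tag{7}$$
For $\lambda$ in a compact subset of $(0,\infty)$, the measures $\alpha_\lambda$ are supported in a common compact subset of $(0,\infty)$.

For $\lambda>0$, the identity $k/(\lambda-u)=[\lambda/(\lambda-u)-1]/z$ shows that $k/(\lambda-u)$ is the Stieltjes transform of the probability measure
$$\sigma_\lambda=\frac\lambda x\,\alpha_\lambda+\frac{\kappa_0}{\lambda+\kappa_0}\,\delta_0.\tag{8}$$
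By (2), $k-1=c\int\lambda k(\lambda-u)^{-1}dH$. So (7) and (8) give
$$k(z)=1+\int\frac{\xi\,d\rho}{x-z}\qquad\text{when }c<1.\tag{9}$$

### A.2 A variance inequality

The next lemma is the key to the universal bound. Integrating the square of a Cauchy transform against an analytic weight is a classical device (see Helson and Szegő, 1960). Our choice of weight works because $\operatorname{Re}u>0$ on $(0,\infty)$, which is where $c<1$ enters.

**Lemma 1** *If $c<1$, $\lambda>0$ and $f\in\mathcal R$, then $\int(Lf)^2d\alpha_\lambda\le9\int|k|^2f^2\,d\alpha_\lambda$.*

*Proof.* Regard $f$ and $g=Lf$ as rational functions, and set $\Phi=kf-g$. Applying (9) to each ridge function gives
$$\Phi(z)=\int\frac{f\xi\,d\rho}{x-z}.$$
Thus $\Phi$ is continuous on the closed upper half-plane and is $O(1/|z|)$. Also $|\operatorname{Im}\Phi|\le C\operatorname{Im}u$ there for some constant $C$, because $|f|\xi\le Cr^2$ on $\operatorname{supp}\rho$.

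Let $h=2u/(\lambda^2-u^2)$, the Stieltjes transform of $\alpha_\lambda+\alpha_{-\lambda}$. By Cauchy's theorem, $\int\operatorname{Im}(\Phi^2h)(x+iy)\,dx=0$ for $y>0$. Since $|h|\le2/\operatorname{Im}u$, the product $\operatorname{Im}\Phi\operatorname{Re}h$ is bounded. Letting $y\downarrow0$, by weak and dominated convergence,
$$\int\operatorname{Re}(\Phi^2)\,d(\alpha_\lambda+\alpha_{-\lambda})+\frac2\pi\int\operatorname{Re}\Phi\,\operatorname{Im}\Phi\,\operatorname{Re}h\,dx=0.\tag{10}$$

For $x>0$, write $u=re^{i\vartheta}$, and set
$$F=|k|f,\qquad A=\operatorname{Re}\Phi,\qquad b=\frac{\lambda^2-r^2}{\lambda^2+r^2},\qquad\omega=\sqrt{1-b^2}\,\cos\vartheta .$$
By (5), $\omega\in[0,1]$. We have $\operatorname{Im}\Phi=F\sin\vartheta$ and $g=F\cos\vartheta-A$. On $\{\operatorname{Im}u>0\}$, (7) gives
$$d(\alpha_\lambda+\alpha_{-\lambda})=\frac2{1+\omega}\,d\alpha_\lambda,\qquad\frac{\sin\vartheta\,\operatorname{Re}h}\pi\,dx=\frac{2b\cos\vartheta}{1+\omega}\,d\alpha_\lambda .$$
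Off this set, $\Phi$ is real, so the contribution of $\alpha_{-\lambda}$ to (10) is nonnegative and can be dropped. There, $\alpha_\lambda$ is carried by $\{u=\lambda\}$, where $b=0$ and $\omega=1$. With $Y=A+bF\cos\vartheta$, equation (10) therefore implies
$$\int\frac{Y^2}{1+\omega}\,d\alpha_\lambda\le\int(1-\omega)F^2\,d\alpha_\lambda.\tag{11}$$

Now $g=pF-Y$ with $p=(1+b)\cos\vartheta$, and $p^2+\omega^2=2(1+b)\cos^2\vartheta\le4$. By the Cauchy–Schwarz inequality,
$$g^2\le3\Big[\frac{p^2F^2}{2-\omega}+\frac{Y^2}{1+\omega}\Big]\le3\Big[(2+\omega)F^2+\frac{Y^2}{1+\omega}\Big].$$
Integrating and using (11) proves the lemma. ∎

### A.3 Two bounds for nonnegative shrinkage

Let $Q_0(f)=\lim T^{-1}\mathbb E\operatorname{tr}[(f(S)\Sigma)^2]$ be the part of $Q(f)$ due to noise in $\hat\mu$. The proof of Proposition 1 shows that this limit exists and equals $\int(Lf)^2r^2d\rho$ on $\mathcal R$.

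**Lemma 2** *Suppose $\nu=\theta^2\delta_1$ and $H(\{1\})>0$. If $f=f_1+f_2$ with $f_1,f_2\ge0$ and $f_2(0)=0$, then, with the convention $0/0=0$,*
$$\frac{M(f)^2}{Q(f)}\le\frac{M(f_1)^2}{Q_0(f_1)}+\theta^4\int_{\{f_2>0\}}\frac{d\rho}{|1-u|^4}.$$

*Proof.* The trace of a product of two positive semidefinite matrices is nonnegative. Hence $Q(f)\ge Q_0(f)\ge Q_0(f_1)+Q_0(f_2)$.

Let $(\hat\lambda_i,\hat v_i)$ be the eigenpairs of $S$. For continuous $\chi$ with compact support in $(0,\infty)$,
$$\operatorname{tr}[(f_2(S)\Sigma)^2]\ge\sum_if_2(\hat\lambda_i)^2(\hat v_i'\Sigma\hat v_i)^2\ge2\operatorname{tr}[\chi(S)f_2(S)\Sigma]-\operatorname{tr}[\chi(S)^2].$$
By (F3), (7) and (8), the right side divided by $T$ tends to $\int(2\chi f_2\xi-\chi^2)\,d\rho$. Taking $\chi=f_2\xi$ on $\operatorname{supp}\rho$ gives $Q_0(f_2)\ge\int f_2^2\xi^2d\rho$.

Since $H(\{1\})>0$, (7) gives $\alpha_1=r^2|1-u|^{-2}\rho$. So $M(f_2)=\theta^2\int f_2\,d\sigma_1=\theta^2\int f_2\xi|1-u|^{-2}d\rho$. Two applications of the Cauchy–Schwarz inequality finish the proof. ∎

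In model (4), write $nS=XX'$, where $X$ stacks $\sqrt\Lambda X_0$ on $X_1$, and $X_0$, $X_1$ are independent standard normal matrices with $n$ columns. Write $\hat\mu=(\sqrt\Lambda\hat a,\hat\mu_1)$, and define
$$W=X_0X_0',\qquad B=X_1X_0'W^{-1},\qquad X_\perp=X_1-BX_0,\qquad e=\hat\mu_1-B\hat a .$$
Let $\Pi$ be the orthogonal projector on the span of $e$ and the columns of $X_\perp$. For $w=(w_0,w_1)$, we call $E=\sqrt\Lambda w_0$ the *factor exposure*. Then $w'\mu=a'E+\mu_1'w_1$ and $w'\Sigma w=|E|^2+|w_1|^2$.

**Lemma 3** *Let $\zeta=(\sqrt\Lambda\zeta_0,\zeta_1)$ be an eigenvector of $S$ with $\zeta'\hat\mu\ge0$. For $\eta\ge0$, put $y=\mu_1+\eta\zeta_1$. Then*
$$\mathrm{SR}^2_+\le\big|a+\eta\zeta_0+\Lambda^{-1}B'(I-\Pi)y\big|^2+|\Pi y|^2 .$$

*Proof.* Every $w=f(S)\hat\mu$ equals $Xv+f(0)\hat\mu$ for some $v\in\mathbb R^n$. Its upper block gives $X_0v=E/\Lambda-f(0)\hat a$. Its lower block is then $w_1=BE/\Lambda+X_\perp v+f(0)e$, so $(I-\Pi)w_1=(I-\Pi)BE/\Lambda$.

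If $f\ge0$, then $w'\zeta\ge0$. Therefore
$$w'\mu\le w'(\mu+\eta\zeta)=\big[a+\eta\zeta_0+\Lambda^{-1}B'(I-\Pi)y\big]'E+(\Pi y)'w_1 ,$$
and the Cauchy–Schwarz inequality applies. ∎

If $\ell>\|X_1\|^2$ is the eigenvalue of $XX'$ associated with $\zeta$, the lower block of the eigenvector equation reads
$$\zeta_1=\Lambda(\ell I-X_1X_1')^{-1}BW\zeta_0.\tag{12}$$

## B Proofs of theoretical results

### Proof of Proposition 1

The two expectations in (1) are a linear and a quadratic form in $f$, bounded in the uniform norm uniformly in $N$. Since $\mathcal R$ is dense in $C_0[0,\infty)$, it suffices to treat ridge functions. By (F3) and (8),
$$M(f)=\iint f\,d\sigma_\lambda\,d\nu(\lambda),\tag{13}$$
and this equals $\int Lf\,d\alpha$ on $\mathcal R$.

Let $G_t=(S+tI)^{-1}$, and let $C$ be $\mu\mu'$ or $\Sigma/T$. Draw an independent $x_0\sim\mathcal N(0,\Sigma)$, put $\tilde S=S+x_0x_0'/n$, and define $\tilde G_t$ accordingly. The matrix $n\tilde S$ is a sum of $n+1$ exchangeable rank-one terms. So the Sherman–Morrison formula gives
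$$\frac n{n+1}\mathbb E\operatorname{tr}[C\tilde G_t\tilde S\tilde G_s]=\mathbb E\,\frac{x_0'G_sCG_tx_0}{(1+x_0'G_tx_0/n)(1+x_0'G_sx_0/n)} .$$
The numerator is bounded in $L^2$ and has mean $\mathbb E\operatorname{tr}[CG_t\Sigma G_s]$. The two factors in the denominator are at least one. By (F3) and (2), they tend in probability to $k(-t)$ and $k(-s)$.

Fact (F3) also applies to $\tilde S$. By (7) and (8), the left side tends to the integral of $1/[(x+t)(x+s)]$ against $\int\lambda\alpha_\lambda d\nu$ when $C=\mu\mu'$, and against $r^2\rho$ when $C=\Sigma/T$. This proves (3) and the formula for $Q_0$.

Finally, $L$ maps $\mathcal R$ onto itself, $\mathcal R$ is dense in $L^2(\beta)$, and $\alpha$ is at most a constant times $\beta$. Hence $V=\sup_g\int(2gg_\star-g^2)\,d\beta=\int g_\star^2\,d\beta$. ∎

### Proof of Proposition 2

Norms and inner products are those of $L^2(\beta)$. For $\kappa>0$, put
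$$d_\kappa=1-c\int\frac{\lambda\,dH}{\lambda+\kappa},\qquad t_\kappa=\kappa d_\kappa,\qquad R_\kappa(x)=\frac{d_\kappa}{x+t_\kappa}.$$
The function $d_\kappa$ increases from $1-c$ to $1$. By (2), $u(-t_\kappa)=-\kappa$, so $LR_\kappa=1/(x+t_\kappa)$. Partial fractions give
$$\int LR_\kappa\,LR_{\kappa'}\,d\alpha_\lambda=\frac1{(1-\tau_{\kappa\kappa'})(\lambda+\kappa)(\lambda+\kappa')},\tag{14}$$
where $\tau_{\kappa\kappa'}=c\int e_\kappa e_{\kappa'}\,dH$ and $e_\kappa(\lambda)=\lambda/(\lambda+\kappa)$. Here we used the equality in
$$1-\tau_{\kappa\kappa'}=\frac{t_\kappa-t_{\kappa'}}{\kappa-\kappa'}\ge\max\{d_\kappa,d_{\kappa'}\}.\tag{15}$$

**Part 1.** Let $f=\sum_ip_iR_{\kappa_i}$. By (14), $\int[c(Lf)^2-(Lf-f)^2]\,d\alpha_\lambda$ is a quadratic form in the numbers $p_i/(\lambda+\kappa_i)$, with kernel
$$\frac{c-(1-d_\kappa)(1-d_{\kappa'})}{1-\tau_{\kappa\kappa'}}=c+c^2\operatorname{Cov}_H(e_\kappa,e_{\kappa'})\sum_{j\ge0}\tau_{\kappa\kappa'}^j .$$
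This kernel is positive semidefinite by the Schur product theorem. By (7), $\beta$ is a positive mixture of the $\alpha_\lambda$. Hence
$$\|Lf-f\|^2\le c\,\|Lf\|^2.\tag{16}$$
It follows that $L$ extends to a bounded operator on $L^2(\beta)$, and (3), (13) and (16) extend with it. Nonnegative continuous functions are dense among the nonnegative elements of $L^2(\beta)$, so any such element may be used to bound $V_+$ from below.

For $f=g_\star$, we have $M(g_\star)=\langle Lg_\star,g_\star\rangle$, and (16) reads $2M(g_\star)-(1-c)Q(g_\star)\ge V$. Thus the rule $(1-c)g_\star$ achieves at least $(1-c)V$.

**Part 2.** Define the nonnegative functions
$$f_1(x)=\frac{x\,g_\star(x)}{r(x)},\qquad f_2=\int g_\star(y)\,r(y)\,R_{r(y)}\,d\rho(y).$$

*The mean.* We have $M(R_\kappa)=\int(\lambda+\kappa)^{-1}d\nu$. By (7), (8) and (13),
$$M(f_1+f_2)=\iint g_\star\Big[\frac\lambda r+\frac{|\lambda-u|^2}{r(\lambda+r)}\Big]d\alpha_\lambda\,d\nu(\lambda).$$
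Put $v=1+\lambda/r$ and use $|\lambda-u|\ge|\lambda-r|$. The bracket is at least $2v-5+4/v\ge4\sqrt2-5$. Hence $M(f_1+f_2)\ge(4\sqrt2-5)V$.

*The variance of $f_1$.* Mixing Lemma 1 over $\lambda$ and extending by density gives $\|Lf_1\|\le3\,\||k|f_1\|=3\sqrt V$.

*The variance of $f_2$.* We first bound the distribution of $r$ under $\rho$. The probability measure $\alpha_{-\kappa}$ has an atom at $-t_\kappa$ of mass $1/u'(-t_\kappa)=1-\tau_{\kappa\kappa}$. By (7), it equals $r^2|\kappa+u|^{-2}\rho$ elsewhere. Since $\rho$ has mass $c$,
$$\int\Big(1-\frac{r^2}{|\kappa+u|^2}\Big)d\rho=c\int(1-e_\kappa^2)\,dH\le2c\int(1-e_\kappa)\,dH\le2d_\kappa .$$
By (5), $|\kappa+u|^2\ge\kappa^2+r^2$. So the integrand on the left is nonnegative, and is at least $1/2$ where $r\le\kappa$. Thus $\rho\{r\le\kappa\}\le4d_\kappa$. With $D(x)=d_{r(x)}$, this gives $\rho\{D\le v\}\le4v$ for all $v>0$.

Comparing integrals of a decreasing function, we obtain
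$$\int\frac{D(y)^{-1/2}\,d\rho(y)}{\max\{D(x),D(y)\}}\le4\int_0^\infty\frac{v^{-1/2}\,dv}{\max\{D(x),v\}}=16\,D(x)^{-1/2}.$$
By Schur's test, as in the usual proof of Hardy's inequality, the kernel $1/\max\{D(x),D(y)\}$ has norm at most $16$ on $L^2(\rho)$. By (14), (15) and (7),
$$\int(Lf_2)^2d\alpha_\lambda\le16\int\frac{g_\star^2r^2}{(\lambda+r)^2}\,d\rho\le16\int g_\star^2\,d\alpha_\lambda .$$
Mixing over $\lambda$ gives $\|Lf_2\|\le4\sqrt V$.

Combining the three estimates,
$$V_+\ge\frac{M(f_1+f_2)^2}{Q(f_1+f_2)}\ge\frac{(4\sqrt2-5)^2}{49}\,V\ge\frac V{114}.$$

**Part 3.** Put $p=\sqrt{1-c}$ and $s=p(1-p)$. Take $cH=s\delta_1+(1-p)\delta_\Lambda$ and $\nu=\theta^2\delta_1$. Error terms refer to $\Lambda\to\infty$ and are uniform in $f$ and $\theta$.

The extreme eigenvalues of $\Sigma^{-1/2}S\Sigma^{-1/2}$ tend to $(1\pm\sqrt c)^2$ (Bai and Silverstein, 2010, Chapter 5). By the min–max principle, for large $\Lambda$ the measure $\rho$ puts mass $s$ on $I_1$ and mass $1-p$ on $I_\Lambda$, where $I_\lambda=\lambda[(1-\sqrt c)^2,(1+\sqrt c)^2]$.

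By (5), $r$ is of order one on $I_1$ and of order $\Lambda$ on $I_\Lambda$. So (6) gives $|1-u|^{-2}=p/s+o(1)$, $\rho$-a.e. on $I_1$. By (7), $\alpha_1(I_\Lambda)\to1-p$, and hence $\alpha_1(I_1)\to p$. Since $g_\star=\theta^2/(\theta^2+|1-u|^2)$,
$$\lim_{\theta\to0}V/\theta^4=\int|1-u|^{-2}d\alpha_1\ge p^2/s+o(1).\tag{17}$$

Split any $f\ge0$ as $f_1+f_2$, where $f_1\ge0$ vanishes near $I_\Lambda$ and $f_2\ge0$ vanishes near $I_1\cup\{0\}$. Let $J=\int f_1\xi\,d\rho$. By (13),
$$M(f_1)/\theta^2=(p/s+o(1))J .$$
By (9),
$$(Lf)(x)=f(x)-\int\frac{f(x)-f(y)}{x-y}\,\xi(y)\,d\rho(y)$$
for $f\in\mathcal R$, and therefore for $C^1$ functions by approximation. Approximating $f_1$ by smooth functions that vanish near $I_\Lambda$ gives $Lf_1(x)=\int f_1(y)\xi(y)(x-y)^{-1}d\rho(y)$ on $I_\Lambda$. Thus $J/x\le Lf_1(x)\le O(J/\Lambda)$ there.

We bound the contributions of the two intervals to $Q_0(f_1)$. By (3), $\int_{I_1}Lf_1\,d\alpha_1=(p/s+o(1))J$. The Cauchy–Schwarz inequality then gives
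$$\int_{I_1}(Lf_1)^2r^2d\rho=\Big(\frac sp+o(1)\Big)\int_{I_1}(Lf_1)^2d\alpha_1\ge\Big(\frac1s+o(1)\Big)J^2 .$$
Next, take $t=\sqrt\Lambda$. Equation (2) gives $k(-t)\to1/p$, so by (9),
$$\int_{I_\Lambda}(Lf_1)^2r^2d\rho\ge J^2\int_{I_\Lambda}\frac{\xi\,d\rho}{x+t}=\Big(\frac1p-1+o(1)\Big)J^2 .$$

The last term in Lemma 2 is $\theta^4O(\Lambda^{-4})$. Therefore
$$V_+/\theta^4\le\frac{p^2/s}{1+s(1-p)/p}+o(1)=\frac{p^2/s}{1+(1-p)^2}+o(1).$$
Compare with (17), letting first $\theta\to0$ and then $\Lambda\to\infty$. ∎

### Proof of Proposition 3

Put $s=c-1$. Take $cH=s\delta_1+\delta_\Lambda$ and $\nu=\theta^2\delta_1$ with $\theta=\Lambda^{7/20}$, and let $\Lambda$ be large. At $u=-\kappa<0$, equation (2) gives $z=-\kappa d$ and $z'(u)=1-\tau$, where
$$d=\frac\kappa{\Lambda+\kappa}-\frac s{1+\kappa},\qquad\tau=\frac{\Lambda^2}{(\Lambda+\kappa)^2}+\frac s{(1+\kappa)^2}.$$
Setting $d=0$ shows that $\kappa_0\sim\sqrt{s\Lambda}$.

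In this market, $M$, $Q$ and $Q_0$ depend only on the restriction of $f$ to $\mathcal S=\{0\}\cup\operatorname{supp}\rho$, and are continuous in it. Indeed, $\sigma_1$ and $\sigma_\Lambda$ are carried by $\mathcal S$, and $f(S)\Sigma f(S)\preceq\Lambda f(S)^2$. So the formulas of Proposition 1 continue analytically from ridge functions to $1/(x-z)$ for all $z\notin\mathcal S$. By (F2), whenever $\tau<1$ and $d\ne0$, the function $f=d/(x-z)$ on $\mathcal S$ satisfies
$$M(f)=\frac{\theta^2}{1+\kappa},\qquad Q(f)=\frac{\theta^2(1+\kappa)^{-2}+\tau}{1-\tau},\qquad Q_0(f)=\frac\tau{1-\tau}.\tag{18}$$

**Part 1.** Choose $\kappa=\theta$. Then $1-\tau\sim2\Lambda^{-13/20}>0$ and $d\sim-s/\kappa<0$. So $z>0$ and $f=|d|/(z-x)$. By (18),
$$\frac{M(f)^2}{Q(f)}=\frac{\theta^4(1-\tau)}{\theta^2+\tau(1+\kappa)^2}\sim\Lambda^{1/20}\to\infty .$$
The positive multiple $[M(f)/Q(f)]f$ attains this value of $2M-Q$.

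**Part 2.** Split any $f\ge0$ as $f_1+f_2$, where $f_1\ge0$ vanishes on $\operatorname{supp}\rho$ and $f_2\ge0$ vanishes at $0$.

As $\kappa\downarrow\kappa_0$, the function $d/(x-z)$ converges uniformly on $\mathcal S$ to $\kappa_0^{-1}\mathbb 1_{\{0\}}$. At $\kappa_0$ we have $1-\tau\le2\kappa_0/\Lambda$. So (18) gives
$$\frac{M(f_1)^2}{Q_0(f_1)}\le\frac{\theta^4(1-\tau)}{\tau(1+\kappa_0)^2}=O(\theta^4\Lambda^{-3/2})=O(\Lambda^{-1/10}).$$

Where $\operatorname{Im}u>0$, the first identity in (6) gives
$$\frac s{|1-u|^2}=1-\frac{\Lambda^2}{|\Lambda-u|^2}\le\frac{2r}\Lambda\le\frac{2(1+|1-u|)}\Lambda .$$
Hence $|1-u|^{-2}=O(\Lambda^{-2/3})$ uniformly. By (6) again, $1/\xi\le1/\Lambda+s|1-u|^{-2}=O(\Lambda^{-2/3})$. Moreover, (7) and (8) give
$$\int\frac{\xi\,d\rho}{|1-u|^2}=\sigma_1\big((0,\infty)\big)=\frac1{1+\kappa_0}=O(\Lambda^{-1/2}).$$
Multiplying these bounds, $\theta^4\int|1-u|^{-4}d\rho=O(\Lambda^{7/5-11/6})$. Lemma 2 now yields $V_+=O(\Lambda^{-1/10})\to0$. ∎

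### Proof of Proposition 4

We first let $\Lambda\to\infty$ with $N$, $T$, $X_0$, $X_1$, $\hat a$ and $\hat\mu_1$ fixed, and then estimate the limits. The first convergence is almost sure, so the estimates carry over to any sequence $\Lambda$ that grows fast enough.

Since $K=n$, we have $X_\perp=0$, and $\Pi$ projects on $e$. Also $B=GW^{-1/2}$, where $G$ is an $m\times n$ standard normal matrix independent of $(W,\hat a,\hat\mu_1)$. Put $v=W^{-1/2}\hat a$, so that $e=\hat\mu_1-Gv$.

Let $\ell_0$ be the smallest eigenvalue of $W$. By Edelman (1988), $n\ell_0$ converges in distribution to a positive random variable.

We also have $\operatorname{tr}W^{-1}=O_P(n)$. To see this, let $g$ be an independent standard normal vector. Then $g'W^{-1}g$ is distributed as $\chi_n^2/\chi_1^2$. On the other hand, Markov's inequality applied to $\exp(-g'Ag/(\epsilon\operatorname{tr}A))$ gives $\mathbb P(g'Ag\le\epsilon\operatorname{tr}A)\le2\sqrt\epsilon$ for every positive definite $A$.

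It follows that $|v|=O_P(1)$, $|e|^2=O_P(\theta^2)$, and $e'\mu_1=\theta^2(1+o_P(1))$.

*Nonnegative rules.* Let $q$ be the unit eigenvector of $W$ for $\ell_0$, signed so that $q'\hat a>0$. Then $q'v=q'\hat a/\sqrt{\ell_0}$ is bounded away from zero in probability, because $\sqrt T\hat a$ is standard normal and independent of $W$.

As $\Lambda\to\infty$, $XX'/\Lambda\to\operatorname{diag}(W,0)$. So $S$ has an eigenvector $\zeta$ with $\zeta_0\to q$ and, by (12), $\zeta_1\to Bq=Gq/\sqrt{\ell_0}$. Eventually $\zeta'\hat\mu>0$.

The vector $Gq$ is independent of $e+(q'v)Gq$, whose norm is $O_P(\theta)$. Since $\theta=o(m)$,
$$e'Gq=-(q'v)|Gq|^2+O_P(\theta)=-(q'v)\,m\,(1+o_P(1)).$$
Thus $\eta=-\sqrt{\ell_0}\,e'\mu_1/e'Gq$ is positive with probability tending to one, and it makes $\Pi(\mu_1+\eta Bq)=0$. Lemma 3 gives
$$\limsup_{\Lambda\to\infty}\mathrm{SR}_+^2\le\eta^2=O_P\Big(\frac{\theta^4}{m^2n}\Big).$$

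*The indefinite rule.* We have $f_-(S)\hat\mu=P_0\hat\mu-mX(X'X)^{-2}X'\hat\mu$, where $P_0$ projects on
$$\ker S=\{(-B'y/\sqrt\Lambda,\ y):y\in\mathbb R^m\}.$$
The first term corresponds to $y=(I+BB'/\Lambda)^{-1}e\to e$. The second has exposure tending to $-mW^{-1}\hat a$ and lower block tending to zero. In the limit, therefore, $w_1=e$ and
$$E=-B'e-mW^{-1}\hat a=W^{-1/2}\big[(G'G-mI)v-G'\hat\mu_1\big].$$
The expectation of $|E|^2$ over $G$ is
$$m\big(|v|^2\operatorname{tr}W^{-1}+v'W^{-1}v\big)+|\hat\mu_1|^2\operatorname{tr}W^{-1}=O_P(n\theta^2).$$
The portfolio thus has mean $\theta^2(1+o_P(1))$ and variance $O_P(n\theta^2)$. ∎

### Proof of Proposition 5

Now $W/n\to1$ and $\hat a\to a$ in probability. Given $X_0$, the vector $B$ is $\mathcal N(0,I/W)$. The column space of $X_\perp$ is uniformly distributed, has dimension $n-1$, and is independent of $(B,\hat\mu)$. Laws of large numbers give, in probability,
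$$|B|^2\to c,\quad B'\mu_1\to0,\quad e'\mu_1\to\theta^2,\quad e'B\to-ac,\quad|e|^2\to\theta^2+c(1+a^2).$$

Let $\zeta$ be the leading eigenvector of $S$, normalized by $\zeta_0=1$. The leading eigenvalue of $XX'$ lies between $\Lambda W$ and $\Lambda W+\|X_1\|^2$, and $\|X_1\|^2=O_P(n)$. So $\hat\lambda_1/\Lambda\to1$, and (12) gives $|\zeta_1-B|\to0$. In particular, $\zeta'\hat\mu>0$ with probability tending to one.

*Nonnegative rules.* Choose $\eta=\theta^2/(ac)$ and $y=\mu_1+\eta B$. Then $e'y\to0$ and $|y|^2\to\theta^2+\eta^2c$. Let $P_\perp$ project on the columns of $X_\perp$. We have $y'P_\perp y\to\theta^2/c+\eta^2$ and $e'P_\perp y\to0$, while $|(I-P_\perp)e|^2$ has a positive limit because $c>1$. Hence
$$|\Pi y|^2=y'P_\perp y+\frac{[e'(I-P_\perp)y]^2}{|(I-P_\perp)e|^2}\to\frac{\theta^2}c+\eta^2 .$$
Lemma 3 gives $\mathrm{SR}_+^2\le(a+\eta)^2+\theta^2/c+\eta^2+o_P(1)$, which is the stated bound.

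*The indefinite rule.* The average $\bar\lambda$ of the $N-1$ remaining sample eigenvalues tends to one. Put
$$j=\frac{\zeta'\hat\mu}{|\zeta|^2}=\hat a+\frac{\zeta_1'(\hat\mu_1-\hat a\zeta_1)}{\Lambda+|\zeta_1|^2}.$$
Then
$$\hat\Sigma_-^{-1}\hat\mu=\frac{\hat\mu-j\zeta}{\bar\lambda}+\frac{1-N/T}{\hat\lambda_1}\,j\zeta .$$
The first term has exposure $\Lambda(\hat a-j)/\bar\lambda=-B'e+o_P(1)\to ac$, and its lower block is $e+o_P(1)$. The second has exposure tending to $(1-c)a$ and lower block $o_P(1)$. The total exposure therefore tends to $a$. The mean of the portfolio tends to $a^2+\theta^2$, and its variance tends to $a^2+\theta^2+c(1+a^2)$. ∎
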